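\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathrm{D}}
\newcommand{\AR}{W_{\rm AR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{How many outliers does a transport-constrained\\ empirical likelihood tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D-BETEL is a robust Bayesian procedure that re-weights the data, with maximal Shannon entropy, until they lie in a transport ball around a parametric distribution. The product of the weights serves as the likelihood. We determine its resistance to outliers under Gaussian centering, in every dimension, for both the $2$-Wasserstein metric and the ANDREW metric of the original proposal. One outlier does not break the posterior, but three do, whatever the sample size and however light the tails of the prior. No adversary is needed either. For independent data with tail index below two, the posterior of the location escapes to infinity at a polynomial rate that we identify; the rate is $n^{3/4}$ for a normal sample with any amount of Cauchy contamination. The cause is the choice of entropy. With the R\'enyi entropy of order $q\in[0,1]$, the breakdown point is exactly $(1-q)/(2-q)$ for ANDREW, and exactly $(1-q)/(4-q)$ for the Wasserstein metric with unrestricted covariance. In particular, ordinary empirical likelihood weights raise the breakdown point of the ANDREW posterior from $0$ to $1/2$.
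\end{abstract}

{\small\textbf{\textit{Keywords---}} Breakdown point; Empirical likelihood; Entropy; Heavy tails; Wasserstein metric.}

\section{Introduction}
A few gross errors can dominate a parametric posterior, and much of robust Bayesian inference aims to limit their effect. The classical remedy is a heavy-tailed model, under which a sufficiently discordant observation is ignored \citep{dawid,ohagan}. A more recent one is to replace the log-likelihood by a disparity or a robust loss \citep{hooker,marusic}. In either case, a basic measure of success is the breakdown point, the smallest amount of contamination that can carry the inference arbitrarily far away \citep{donoho}.

\citet{cbp} take a different route, based on the exponentially tilted empirical likelihood of \citet{schennach05}. For each parameter $\theta$, they find the weights of largest entropy that bring the empirical distribution within transport distance $\varepsilon$ of a centering distribution $F_\theta$. The product of these weights is the likelihood of $\theta$. The procedure is called D-BETEL, and the transport metric designed for it is called ANDREW. Its appeal is that a distant observation is expensive to transport and therefore receives a small weight. That small weight, however, is itself a factor of the likelihood, so down-weighting an outlier does not remove it from the inference. This raises the question of how many outliers D-BETEL actually tolerates.

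The existing theory that we know of does not answer it. \citet{marusic}, building on \citet{huber84}, compute breakdown points of posteriors whose log-likelihood is a sum of fixed losses. D-BETEL is not of that form, since all its weights are tied together by one Lagrange multiplier. For moment constraints, \citet{tsao} show that the length of empirical likelihood intervals for a mean is not robust, \citet{liu} add outlier indicators to the exponentially tilted posterior, and \citet{kitamura} show that the Hellinger distance is optimal under shrinking contamination. Closest to our setting, \citet{jacobs} study the penalized form of the D-BETEL optimization problem. They derive the exponential form of its weights and bound its optimal value under contamination. Like \citet{dewaskar}, they base inference on the optimal value and not on the product of the weights. We are not aware of a breakdown point for a transport-constrained empirical likelihood. We follow the 2023 version of \citet{cbp}, and have not seen the text or the discussion of the journal version.

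In this article we answer the question exactly, and the answer is unfavorable. Under a prior with polynomial tails, the number of outliers needed to break D-BETEL is two. Under lighter tails it is at most three (Theorem \ref{th:finite}). The mechanism is an interaction between outliers. A moderate outlier activates the constraint near the truth, and from then on the likelihood there has Gaussian tails. A second, remote outlier then makes it cheaper to discard the whole clean sample than to discard that one point. Heavy-tailed samples produce such configurations by themselves. On them, D-BETEL can diverge even though the ordinary Gaussian posterior for the mean is consistent (Theorem \ref{th:heavy}).

We also show how to repair the procedure. We keep the ball and the product, and maximize a R\'enyi entropy of order $q<1$. Such Cressie--Read weights are familiar for moment constraints \citep{baggerly,schennach07}. We find the exact breakdown number and breakdown point for each order (Theorems \ref{th:finite} and \ref{th:fraction}). The best choice is $q=0$, the empirical likelihood of \citet{owen}. This reverses the usual ranking, in which exponential tilting is preferred to empirical likelihood for its behavior under misspecification \citep{schennach07}. Section \ref{sec:setup} introduces the posteriors and Section \ref{sec:results} states the results.

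\section{The D-BETEL and its entropy}\label{sec:setup}
We center at $F_\theta=\mathrm{N}_d(\mu,\Sigma)$, where $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite, and write $s^2=\operatorname{tr}\Sigma$. The discrepancy $\D$ is either the $2$-Wasserstein metric $W_2$ or ANDREW,
\begin{equation}\label{eq:andrew}
\AR^2(F_\theta,\nu)=\int|x-\mu|^2\,d\nu(x)+s^2+\sum_{k=1}^d W_2^2(F_{\theta,k},\nu_k),
\end{equation}
where the subscript $k$ denotes the $k$th marginal. For discrete $\nu$, this is Definition 3 of \citet{cbp}: with a one-component centering distribution, the only admissible mixture coupling is the product coupling, and the entropic restriction is void. For other $\nu$, we take \eqref{eq:andrew} as the definition.

Given $x_1,\dots,x_N\in\R^d$ and a probability vector $w$, let $\nu_{w,x}=\sum_jw_j\delta_{x_j}$. Put $h_0(t)=\log t$, $h_q(t)=t^q/q$ for $0<q<1$, and $h_1(t)=-t\log t$. For a fixed $\varepsilon>0$, define
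\begin{equation}\label{eq:lik}
w(\theta)=\operatorname*{arg\,max}_w\Big\{\sum_{j=1}^Nh_q(w_j):\ \D[F_\theta,\nu_{w,x}]\le\varepsilon\Big\},\qquad
L(\theta)=\prod_{j=1}^N\{Nw_j(\theta)\}\le1 .
\end{equation}
In analogy with the convex hull condition for moment constraints, we set $L(\theta)=0$ unless some $w$ satisfies the constraint strictly. The posterior is $\Pi(d\theta)\propto L(\theta)\pi(d\theta)$. D-BETEL is the case $q=1$. For every $q$, the weights solve a convex program with the same feasible set.

The prior is $\pi(d\theta)=\pi_\mu(\mu)\,d\mu\,\pi_\Sigma(d\Sigma)$. Here $\pi_\mu$ is bounded, positive and continuous, and $\pi_\Sigma$ is a probability measure. We distinguish two settings:
\begin{itemize}
\item[(I)] $\D=\AR$, which forces $s\le\varepsilon$; or $\D=W_2$ and $\pi_\Sigma$ has bounded support.
\item[(II)] $\D=W_2$ and $\pi_\Sigma$ has full support.
\end{itemize}

\begin{definition}
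A distribution $\nu$ \emph{fits} if $\pi\{\theta:\D[F_\theta,\nu]<\varepsilon\}>0$. A sample fits if its empirical distribution does, and \emph{a single point fits} if $\delta_0$ does.
\end{definition}

A single point fits for every $\varepsilon$ when $\pi_\Sigma$ has full support. The one-component model in Section 3.1 of \citet{cbp} uses ANDREW, a normal prior on $\mu$ and a Wishart prior on $\Sigma^{-1}$. It therefore belongs to setting (I), and a single point fits.

\section{Resistance to outliers}\label{sec:results}
\subsection{Finitely many outliers}
Let $x_1,\dots,x_n$ be a clean sample with empirical distribution $P_n$. We add $m$ arbitrary points $x_{n+j}=z_j$, so that $N=n+m$.

\begin{definition}
The \emph{breakdown number} $m^\star$ is the least $m$ for which the posterior distributions of $\mu$, indexed by $z_1,\dots,z_m\in\R^d$, do not form a tight family.
\end{definition}

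\begin{theorem}\label{th:finite}
Let $\D$ be $W_2$ or $\AR$. Suppose that $n\ge2$, that the clean sample fits, and that a single point fits.

(a) If $\pi_\mu(\mu)\asymp(1+|\mu|)^{-b}$ for some $b\ge0$, then $m^\star=2$ for $q=1$, and for $q<1$,
\[
m^\star=\min\Big\{\big\lceil n+\tfrac b2\big\rceil,\ 1+\big\lceil(1-q)\big(n+1+\tfrac b2\big)\big\rceil\Big\}.
\]

(b) If $q=1$, then $m^\star\in\{2,3\}$ for every $\pi_\mu$. Moreover, for every $K$, three added points can make $\Pi(|\mu|\le K)$ arbitrarily small.
\end{theorem}

All proofs are in the supplementary document, and we only describe the idea here. The first outlier is a \emph{decoy}, placed just far enough away that it must be down-weighted. The second is a \emph{bait}, at a large distance $R$. Near the clean data, the decoy keeps the Lagrange multiplier away from zero, and the bait receives weight at most $e^{-cR^2}$. Near the bait, every other observation is remote, the multiplier is of order $R^{-2}\log R$, and the likelihood is only polynomially small in $R$. A third and still more remote outlier magnifies the difference between the two multipliers until it overwhelms the prior. When $q<1$, the bait receives weight of order $R^{-2/(1-q)}$, and many baits are needed.

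The constants in the three-point construction are uniform over $\varepsilon\in[\varepsilon_0,\varepsilon_1]$, provided the hypotheses hold at $\varepsilon_0$. Selecting or averaging $\varepsilon$ over such a range therefore does not help. Confining $\mu$ to a bounded set trivially prevents escape, but the outliers then control the spread of the posterior.

\begin{proposition}\label{pr:temp}
Let $q=1$ and suppose that the clean sample fits. Let $|z_j|=\zeta_jR$ with fixed $1=\zeta_1\le\dots\le\zeta_m$ and arbitrary directions, and put $\tau=\sum_j\zeta_j^2$. For every sufficiently large $K$, the posterior conditioned on $|\mu|\le K$ converges in total variation, as $R\to\infty$, to the distribution proportional to
\[
\big(\varepsilon^2-\D^2[F_\theta,P_n]\big)_+^{\tau}\ \pi(d\theta).
\]
\end{proposition}

Without outliers, the likelihood is constant on $\{\D[F_\theta,P_n]<\varepsilon\}$. Outliers at a common distance give $\tau=m$, and they sharpen the posterior around the minimum distance fit to the clean data. So D-BETEL does well against contamination on a single scale. With two outliers, however, $\tau=1+\zeta_2^2$ can be arbitrarily large, and the concentration of the posterior is set by the ratio of two irrelevant numbers.

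\subsection{A fixed proportion of outliers}
Tightness for fixed $n$ gives a bound that may deteriorate as $n$ grows. We next ask for a bound that is uniform in $n$.

\begin{theorem}\label{th:fraction}
Let the prior be proper. Let the clean observations be i.i.d.\ from a distribution $P_0$ that fits and has all moments finite, and let $m/N\to\varphi\in(0,1)$. For $q\in[0,1]$, define
\[
\varphi^\star=\frac{1-q}{2-q}\ \text{ in setting (I)},\qquad \varphi^\star=\frac{1-q}{4-q}\ \text{ in setting (II)}.
\]

(a) If $\varphi<\varphi^\star$, there is a constant $K$ such that, almost surely, $\sup_{z_1,\dots,z_m}\Pi(|\mu|+s>K)\le e^{-n}$ for all large $n$.

(b) If $\varphi>\varphi^\star$, then for every $K$ there is a distribution $G$ such that, for i.i.d.\ outliers from $G$, almost surely $\Pi(|\mu|+s\le K)\le e^{-n}$ for all large $n$.

(c) Let $q=0$ and $\xi>0$. If $\varphi$ is small enough, then $\sup_{z_1,\dots,z_m}\Pi(\D[F_\theta,P_0]>\varepsilon+\xi)\to0$ almost surely.
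\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Weights & $q$ & $m^\star$, flat prior & $\varphi^\star$ in (I) & $\varphi^\star$ in (II)\\
\midrule
Exponential tilting (D-BETEL) & $1$ & $2$ & $0$ & $0$\\
Hellinger & $1/2$ & $1+\lceil(n+1)/2\rceil$ & $1/3$ & $1/7$\\
Empirical likelihood & $0$ & $n$ & $1/2$ & $1/4$\\
\bottomrule
\end{tabular}
\caption{\emph{Breakdown numbers for $n\ge3$, and breakdown points.}}\label{tab}
\end{table}

Table \ref{tab} lists the main cases. Theorem \ref{th:fraction} does not assume that a single point fits, and it allows a known covariance. The failure of D-BETEL is thus not caused by a collapsing variance. The value $1/2$ is the largest available to a translation equivariant procedure \citep{donoho}. The smaller values in setting (II) have a geometric cause: a $W_2$-ball of fixed radius around a Gaussian of scale $R$ contains distributions with an atom of mass of order $R^{-2/3}$. Inflating the covariance therefore costs only $R^{-2/3}$ per clean observation, while moving the mean by $R$ costs $R^{-2}$. Part (c) says that, under light contamination, the repaired posterior stays near the set of parameters that the radius $\varepsilon$ declares compatible with $P_0$.

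\subsection{Heavy-tailed data}
The outliers in Theorems \ref{th:finite} and \ref{th:fraction} were placed by design. The next result concerns an ordinary sample, for instance a normal one contaminated in any proportion by a Student distribution with $\alpha$ degrees of freedom.

\begin{theorem}\label{th:heavy}
In setting (I), suppose that a single point fits and that $\pi_\mu$ is a normal density. Let the data $x_1,\dots,x_n$ be i.i.d.\ with density $f(x)\asymp(1+|x|)^{-d-\alpha}$, where $\alpha>0$.

(a) If $q=1$ and $\alpha<2$, then for every $\xi>0$, $\Pi(n^{\gamma-\xi}\le|\mu|\le n^{\gamma+\xi})\to1$ in probability, where
\[
\gamma=\max\Big\{\frac{d+2}{2(d+\alpha)},\ \frac{d+\alpha}{\alpha(2d+\alpha)}\Big\}>\frac12 .
\]

(b) If $q=1$ and $\alpha>2$, or if $q<1$, there is a constant $K$ with $\Pi(|\mu|>K)\to0$ almost surely.
\end{theorem}

For Cauchy tails, $\gamma=3/4$ on the line and $\gamma=2/3$ in the plane. For $1<\alpha<2$, the sample mean converges, and so does the usual posterior in the Gaussian location model. In that range D-BETEL is less robust than the likelihood it replaces. Any order $q<1$ removes the divergence.

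\section{Discussion}
A transport constraint forces an outlier at distance $R$ to have weight $O(R^{-2})$. Exponential tilting can make the weight far smaller than this, and the product in \eqref{eq:lik} turns the excess into evidence against the true parameter. Empirical likelihood weights do not overshoot. Maximizing $\sum_j\log w_j$ changes only the objective of the inner optimization, and it gives the largest breakdown point in the family.

Our results concern a single Gaussian centering component and a fixed radius. We have not treated mixtures, regression, tuning rules that let $\varepsilon$ range over all of $(0,\infty)$, or the boundary cases $\varphi=\varphi^\star$ and $\alpha=2$. The non-parametric Bayes interpretation given by \citet{cbp} is tied to Shannon entropy, and we do not know whether the repaired posterior has a comparable one.

\section*{Supplemental Document}
The supplement below contains all proofs and auxiliary lemmas.

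\begin{thebibliography}{99}\small
\bibitem[Baggerly(1998)]{baggerly} K. A. Baggerly. Empirical likelihood as a goodness-of-fit measure. \emph{Biometrika}, 85:535--547, 1998.
\bibitem[Chakraborty et~al.(2023)]{cbp} A. Chakraborty, A. Bhattacharya, and D. Pati. Robust probabilistic inference via a constrained transport metric. arXiv:2303.10085, 2023. Published with discussion in \emph{Bayesian Analysis}, 21(2):937--1028, 2026.
\bibitem[Dawid(1973)]{dawid} A. P. Dawid. Posterior expectations for large observations. \emph{Biometrika}, 60:664--667, 1973.
\bibitem[Dewaskar et~al.(2023)]{dewaskar} M. Dewaskar, C. Tosh, J. Knoblauch, and D. B. Dunson. Robustifying likelihoods by optimistically re-weighting data. arXiv:2303.10525, 2023.
\bibitem[Donoho and Huber(1983)]{donoho} D. L. Donoho and P. J. Huber. The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, pages 157--184. Wadsworth, 1983.
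\bibitem[Hooker and Vidyashankar(2014)]{hooker} G. Hooker and A. N. Vidyashankar. Bayesian model robustness via disparities. \emph{TEST}, 23:556--584, 2014.
\bibitem[Huber(1984)]{huber84} P. J. Huber. Finite sample breakdown of $M$- and $P$-estimators. \emph{Annals of Statistics}, 12:119--126, 1984.
\bibitem[Jacobs et~al.(2026)]{jacobs} P. M. Jacobs, L. Patel, A. Bhattacharya, and D. Pati. Robust simulation based inference through robust optimal transport. arXiv:2605.18741, 2026.
\bibitem[Kitamura et~al.(2013)]{kitamura} Y. Kitamura, T. Otsu, and K. Evdokimov. Robustness, infinitesimal neighborhoods, and moment restrictions. \emph{Econometrica}, 81:1185--1201, 2013.
\bibitem[Liu et~al.(2018)]{liu} Z. Liu, C. S. Forbes, and H. M. Anderson. A robust Bayesian exponentially tilted empirical likelihood method. arXiv:1801.00243, 2018.
\bibitem[Marusic et~al.(2025)]{marusic} J. Marusic, M. Avella Medina, and C. Rush. A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358, 2025.
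\bibitem[O'Hagan(1979)]{ohagan} A. O'Hagan. On outlier rejection phenomena in Bayes inference. \emph{Journal of the Royal Statistical Society, Series B}, 41:358--367, 1979.
\bibitem[Owen(2001)]{owen} A. B. Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, 2001.
\bibitem[Schennach(2005)]{schennach05} S. M. Schennach. Bayesian exponentially tilted empirical likelihood. \emph{Biometrika}, 92:31--46, 2005.
\bibitem[Schennach(2007)]{schennach07} S. M. Schennach. Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics}, 35:634--672, 2007.
\bibitem[Tsao and Zhou(2001)]{tsao} M. Tsao and J. Zhou. On the robustness of empirical likelihood ratio confidence intervals for location. \emph{Canadian Journal of Statistics}, 29:129--140, 2001.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
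\begin{center}\Large\bf Supplementary material\end{center}
Section \ref{sec:proofs} proves the results in the main document. It relies on five deterministic lemmas, which are stated and proved in Section \ref{sec:aux}.

\section{Proofs of the results in the main document}\label{sec:proofs}
\subsection{Preliminaries}
Let $\kappa=1$ for $W_2$ and $\kappa=2$ for $\AR$. For a probability vector $v$, put $Q_\theta(v)=\D^2[F_\theta,\nu_{v,x}]$ and $H(v)=-\sum_jv_j\log v_j$. Write
\[
r_j=|x_j-\mu|,\qquad B=s+\varepsilon,\qquad\rho=1+|\mu|+s,\qquad a=1/(1-q)\quad(q<1).
\]
Call a random pair $(Y,I)$ \emph{admissible for $v$} if $I\sim v$ and $Y\sim\mathrm N_d(0,\Sigma)$. For ANDREW, we only require $I\sim v$ and $Y_k\sim\mathrm N(0,\Sigma_{kk})$ for each $k$. Expanding the squares, and for ANDREW gluing the $d$ univariate couplings along $I$, gives
\begin{equation}\label{eq:Q}
Q_\theta(v)=\kappa\Big(\sum_jv_jr_j^2+s^2\Big)-2T(v),\qquad T(v)=\max_{(Y,I)\text{ admissible}}\E\langle Y,x_I-\mu\rangle .
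\end{equation}
The function $T$ is continuous and concave, and $0\le T(v)\le s(\sum_jv_jr_j^2)^{1/2}$. In particular, $Q_\theta$ is convex. Both discrepancies are translation invariant, and the triangle inequality gives
\begin{equation}\label{eq:lip}
|\D[F_\theta,\nu]-\D[F_\theta,\nu']|\le\sqrt2\,W_2(\nu,\nu').
\end{equation}

Whenever we refer to the optimal weights $w=w(\theta)$, it is understood that the constraint can be met strictly. Put $p_j=Nw_j$. Let $g(p)=p^{q-1}$ for $q<1$, let $g(p)=\log(1/p)$ for $q=1$, and set $\bar g=\sum_jw_jg(p_j)$. For $q<1$, we have $\bar g=N^{-1}\sum_jp_j^q\in(0,1]$. For $q=1$, we have $\bar g\le0$ and $g(p_j)-\bar g=\log(1/w_j)-H(w)$.

Lemma \ref{lem:kkt} provides a multiplier $\lambda=\lambda(\theta)\ge0$ and a set $E$ of indices such that
\begin{gather}
\sum_jw_jr_j^2\le B^2,\label{eq:mom}\\
g(p_j)\le\bar g+\lambda(2r_j^2+s^2)\quad\text{for all }j,\label{eq:U}\\
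\sum_{j\in E}w_je^{r_j^2/(576s^2)}\le\sqrt2,\qquad g(p_j)\ge\bar g+\tfrac12\lambda r_j^2\quad\text{if }j\notin E\text{ and }r_j\ge2B.\label{eq:L}
\end{gather}
From \eqref{eq:U},
\begin{equation}\label{eq:low}
p_j\ge\{1+\lambda(2r_j^2+s^2)\}^{-a}\quad(q<1),\qquad p_j\ge e^{-\lambda(2r_j^2+s^2)}\quad(q=1).
\end{equation}

For fixed $N$, there is a constant $B_N$, independent of the data, such that $B\le B_N$ whenever $L(\theta)>0$. For ANDREW this follows from $s\le\varepsilon$. For $W_2$, projection on the leading eigenvector of $\Sigma$ gives $c_Ns/\sqrt d\le\varepsilon$, where $c_N>0$ is the $W_2$-distance from $\mathrm N(0,1)$ to the set of distributions with at most $N$ atoms. By \eqref{eq:mom},
\begin{equation}\label{eq:supp}
L(\theta)>0\ \text{ implies that $\mu$ is within $B_N$ of an observation.}
\end{equation}
In particular, $\int L\,d\pi$ is finite even if $\pi_\mu$ is improper.

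If $\nu$ fits, there are $\eta>0$ and a bounded set of positive prior mass on which $\D^2[F_\theta,\nu]\le\varepsilon^2-2\eta$. We denote such a set by $\Theta_0$ for the clean distribution ($P_n$ or $P_0$), and by $\Theta_1$ for $\delta_0$. The set $\Theta_i+z$ is obtained by translating $\mu$ by $z$, and $e_1$ is the first coordinate vector. The positive constants $c,C$ may change from line to line. They may depend on $N$ and the clean sample in Sections \ref{ssec:temp} and \ref{ssec:finite}, but not elsewhere.

\subsection{Proof of Proposition \ref{pr:temp}}\label{ssec:temp}
Let $v$ be uniform on the clean sample and put $\Delta(\theta)=\varepsilon^2-Q_\theta(v)$. Take $K$ so large that $\{\Delta>0\}\subset\{|\mu|\le K\}$. By dominated convergence, it suffices to show that $R^{2\tau}L(\theta)$ is bounded on $\{|\mu|\le K\}$ and converges pointwise to a positive multiple of $\Delta_+^\tau$.

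Fix $A\ge12\tau$. If $\lambda>AR^{-2}\log R$, then \eqref{eq:L} gives $w_{n+1}\le CR^{-A/4}$ for large $R$. Hence $R^{2\tau}L\le CR^{-\tau}$.

Suppose now that $\lambda\le AR^{-2}\log R$. The following estimates are uniform over such $\theta$ with $|\mu|\le K$. By \eqref{eq:U}, $\log(1/w_j)\le C\log R$. In the notation of Lemma \ref{lem:kkt}, it follows that $|y_j|\le C\sqrt{\log R}$, and hence that $\lambda u_j\to0$. Put $\omega=e^{-\kappa\lambda R^2}$. Then \eqref{eq:kkt} reads
\[
w_i=e^{-H(w)+o(1)}\quad(i\le n),\qquad w_{n+j}=e^{-H(w)+o(1)}\omega^{\zeta_j^2}.
\]
By \eqref{eq:mom}, the outliers have total weight $O(R^{-2})$. Therefore $H(w)\to\log n$, $\omega\le CR^{-2}$, and
\begin{equation}\label{eq:omega}
R^{2\tau}L(\theta)=(N/n)^N(\omega R^2)^\tau\{1+o(1)\}.
\end{equation}
This proves boundedness.

Next, couple $I\sim w$ and $I'\sim v$ so that $\Pr(I\ne I')\to0$. Attach a vector $Y$ that is optimal in \eqref{eq:Q} for one of them; it is then admissible for the other. By Cauchy--Schwarz and \eqref{eq:mom},
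\[
|\E\langle Y,x_I-x_{I'}\rangle|\le C\big(\E|Y|^21_{I\ne I'}\big)^{1/2}\le C\Pr(I\ne I')^{1/4}.
\]
Thus $T(w)-T(v)\to0$. Since $\omega\to0$, we have $\lambda>0$, and the constraint is active. With $m_1=\#\{j:\zeta_j=1\}$, equation \eqref{eq:Q} gives
\[
\Delta(\theta)=Q_\theta(w)-Q_\theta(v)=\kappa m_1\omega R^2/n+o(1).
\]

If $\Delta(\theta)\le0$, both alternatives for $\lambda$ yield $R^{2\tau}L(\theta)\to0$. If $\Delta(\theta)>0$, Lemma \ref{lem:mult}(b) with $\ell=R/2$ and $N'=n$ shows that the second alternative holds for all large $R$, once $A=A(\theta)$ is large. Then \eqref{eq:omega} converges to $(N/n)^N\{n\Delta(\theta)/(\kappa m_1)\}^\tau$.\qed

\subsection{Proof of Theorem \ref{th:finite}}\label{ssec:finite}
For $q<1$, put $k(m)=\max\{m,\,a(m-1)-1\}$. The formula in (a) is the least $m$ with $k(m)\ge n+b/2$.

\subsubsection*{Part 1 (tightness)}
Let $q<1$. Put $t_j=1+|z_j|$, and order the outliers so that $t_1$ is smallest. For $\theta'\in\Theta_0$, their total weight is at most $Ct_1^{-2}$ by \eqref{eq:mom}. Lemma \ref{lem:mult}(a) then gives $\lambda(\theta')\le Ct_1^{-2q}$. By \eqref{eq:low} and the identity $qa=a-1$,
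\[
p_i(\theta')\ge c\quad(i\le n),\qquad p_{n+j}(\theta')\ge c\,t_1^{2a-2}t_j^{-2a}.
\]
Now let $L(\theta)>0$, with $R=1+|\mu|$ large. Every clean point has $R/2\le r_i\le2R$, so $p_i(\theta)\le CR^{-2}\le1/2$. Since $t_j\le R+r_{n+j}$, Lemma \ref{lem:tail} with $\ell=2R$ gives $p_{n+j}(\theta)\le C(R/t_j)^{2a}$. Hence
\[
p_{n+j}(\theta)/p_{n+j}(\theta')\le CR^{2a}t_1^{2-2a}.
\]
If $t_1>R/2$, this yields $L(\theta)/L(\theta')\le CR^{2(m-n)}$. If $t_1\le R/2$, we also have $p_{n+1}(\theta)\le CR^{-2}$, so that
\[
L(\theta)/L(\theta')\le CR^{-2n-2}\,t_1^2\,(R^{2a}t_1^{2-2a})^{m-1}.
\]
The right side is a power of $t_1$, so over $[1,R]$ it is largest at an endpoint. In all cases, $L(\theta)\le CR^{2k(m)-2n}\inf_{\Theta_0}L$. By \eqref{eq:supp}, the posterior of $\mu$ lives on a set of bounded volume. Therefore $\Pi(|\mu|>K)\le CK^{2k(m)-2n-b}$ for large $K$ whenever the exponent is negative, uniformly in the outliers.

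Let $q=1$ and $m=1$. As $R=|z_1|\to\infty$, the proof of Proposition \ref{pr:temp} gives $\int L\,d\pi\ge cR^{-2}$. For $\mu$ within $B_N$ of $z_1$, \eqref{eq:mom} gives $L\le CR^{-2n}$. As $n\ge2$ and $\pi_\mu$ is bounded, the posterior mass near $z_1$ tends to zero. Tightness follows from \eqref{eq:supp}.

\subsubsection*{Part 2 (breakdown)}
Baits are placed at $Re_1$, with $R$ large. A decoy, when used, is a fixed point at distance $2\sqrt{2N}B_N$ from $x_1$. Call $\theta$ \emph{near} if $L(\theta)>0$ and $\mu$ is within $B_N$ of a clean point or the decoy. Near parameters lie in a fixed bounded set. By \eqref{eq:supp}, the remaining posterior mass has $|\mu|\ge R-B_N$. So it suffices to keep the posterior odds of $\Theta_1+Re_1$ against the near parameters away from zero.

If there is a decoy, then either it or $x_1$ has $r_i\ge\sqrt{2N}B_N$, and hence $p_i\le1/2$. For near $\theta$, Lemma \ref{lem:tail} then applies with a constant $\ell$.

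Let $q<1$. On $\Theta_1+Re_1$, apply Lemma \ref{lem:mult}(a) with $J$ the set of baits to get $\lambda\le CR^{-2q}$. By \eqref{eq:low}, $p_j\ge c$ for baits and $p_j\ge cR^{-2}$ for all other points. This set has prior mass at least $cR^{-b}$.
\begin{itemize}
\item With $m$ baits, near parameters have $L\le CR^{-2m}$ by \eqref{eq:mom}. The odds are at least $cR^{2m-2n-b}$.
\item With a decoy and $m-1\ge1$ baits, near parameters have $L\le CR^{-2a(m-1)}$ by Lemma \ref{lem:tail}. The odds are at least $cR^{2a(m-1)-2(n+1)-b}$.
\end{itemize}
If $k(m)\ge n+b/2$, one of these exponents is nonnegative. This proves (a) for $q<1$.

Let $q=1$, and use a decoy and one bait. Near parameters have $L\le Ce^{-cR^2}$. On $\Theta_1+Re_1$, Lemma \ref{lem:mult}(b) with $N'=|J|=1$ and $\ell=R/2$ gives $\lambda\le CR^{-2}\log R$. Hence $L\ge R^{-C}$ there, by \eqref{eq:low}. The odds tend to infinity, which completes (a).

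For (b), add a third point at $R'e_1$ with $R'\ge2R$. The bound on $\lambda$ remains valid. With $c,C$ independent of $R$ and $R'$,
\[
L\le Ce^{-cR'^2}\ \text{ for near }\theta,\qquad L\ge\exp(-CR'^2R^{-2}\log R)\ \text{ on }\Theta_1+Re_1 .
\]
Fix a large $R>K+B_N$ with $CR^{-2}\log R<c$, and let $R'\to\infty$. Since $\pi(\Theta_1+Re_1)>0$, we get $\Pi(|\mu|\le K)\to0$.\qed

\subsection{Proof of Theorem \ref{th:fraction}}
Put $\beta=2$ in setting (I) and $\beta=2/3$ in setting (II). For $q<1$, the value $\varphi^\star$ solves $2a\varphi=\beta(1-\varphi)$. All statements below hold almost surely for large $n$. We use the strong law, which also gives $W_2$-convergence of empirical distributions with finite second moment. Let $v$ be uniform on the clean sample. By \eqref{eq:lip}, $Q_\theta(v)\le\varepsilon^2-\eta$ on $\Theta_0$.

\subsubsection*{Part 1 (proof of (a))}
Here $q<1$ and $n\ge N/2$. On $\Theta_0$, Lemma \ref{lem:mult}(a) gives $\lambda\le1/\eta$. By \eqref{eq:low},
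\[
\inf_{\Theta_0}L\ge C^{-N}\prod_{j\le N}(1+|x_j|)^{-2a}.
\]
Let $L(\theta)>0$, with $\rho$ large. At least half the clean points lie in a fixed ball. By Lemma \ref{lem:anti}, one of them has $p_i\le C\rho^{-\beta}\le1/2$. Lemma \ref{lem:tail} with $\ell=C\rho$ then gives $\sum_jw_j(1+|x_j|)^{2a}\le C\rho^{2a}$. Together with Lemma \ref{lem:anti}, this shows that
\[
\frac1N\Big\{\sum_{j\le n}p_j\rho^{\beta}(1+|x_j|)^{-2}+\sum_{j>n}p_j\rho^{-2a}(1+|x_j|)^{2a}\Big\}\le C .
\]
By the AM--GM inequality, the product of these $N$ terms is at most $C^N$. Also $\prod_{j\le n}(1+|x_j|)\le C^n$. The factors involving the outliers cancel, and we obtain
\begin{equation}\label{eq:ratio}
L(\theta)\le C^N\rho^{2am-\beta n}\inf_{\Theta_0}L ,
\end{equation}
where $C$ depends on neither $\varphi$ nor the outliers. Since $(2am-\beta n)/N$ has a negative limit and the prior is proper, (a) follows.

\subsubsection*{Part 2 (proof of (b))}
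Fix $\varphi'\in(\varphi^\star,\varphi)$ and take $G=(1-\varphi'/\varphi)\delta_{re_1}+(\varphi'/\varphi)G_R$. Draws from the two components are the decoys and the baits. Let $J$ index the baits and let $A$ be its complement, so that $|J|/N\to\varphi'$. By \eqref{eq:mom}, we can fix $r$ so large that some decoy has $p_i\le1/2$ whenever $|\mu|+s\le K$ and $L(\theta)>0$. From now on, $R$ is large and constants do not depend on it.

In setting (I), and whenever $q=1$, let $G_R$ be $P_0$ translated by $Re_1$, and put $\Theta_R=\Theta_0+Re_1$. In setting (II) with $q<1$, let $Z\sim F=\mathrm N_d(0,\operatorname{diag}(R^2,1,\dots,1))$, and fix $c_0>0$ with $c_0^3<\varepsilon^2/16$. Let $G_R$ be the law of $Z$ given $|Z_1|>c_0R^{1/3}$, and put $\Theta_R=\{\theta:W_2(F_\theta,F)<\varepsilon/4\}$.

In both constructions, $\pi(\Theta_R)>0$ and $\rho\ge R/2$ on $\Theta_R$. Also $\int\log(1+|x|)\,dG_R\ge\log R-C$ and $\int|x|^2dG_R\ge R^2/2$. Lemma \ref{lem:tail}, with a constant $\ell$, therefore gives
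\begin{equation}\label{eq:near}
\limsup_n\ \sup_{|\mu|+s\le K}\frac{\log L(\theta)}N\le
\begin{cases}C-2a\varphi'\log R,&q<1,\\ C-cR^2,&q=1.\end{cases}
\end{equation}
It remains to bound $L$ from below on $\Theta_R$.

Let $q=1$ and $\theta\in\Theta_R$. Uniform weights on $J$ have cost at most $\varepsilon^2-\eta$. By Markov's inequality, at most $CN/R^2$ points of $A$ are within $R/2$ of $\mu$. Lemma \ref{lem:mult}(b) with $N'=|J|+CN/R^2$ gives $\lambda\le CR^{-2}\log R$. By \eqref{eq:low}, $N^{-1}\log L\ge-C\log R$.

Let $q<1$ and $\theta\in\Theta_R$. Let $v^t$ spread mass $t$ uniformly on $A$ and mass $1-t$ uniformly on $J$. We claim that $Q_\theta(v^t)<\varepsilon^2$ for some $t\asymp R^{-\beta}$. In setting (I), convexity gives $Q_\theta(v^t)\le\varepsilon^2-\eta+CtR^2$, so we may take $t=cR^{-2}$. In setting (II), take $t=\Pr(|Z_1|\le c_0R^{1/3})$, which is of order $R^{-2/3}$ and at most $c_0R^{-2/3}$. The measure $\nu_{v^t,x}$ converges in $W_2$ to $tP_A+(1-t)G_R$, where $P_A$ is a fixed mixture of $P_0$ and $\delta_{re_1}$. Moving only the part of $F$ in the slab $|Z_1|\le c_0R^{1/3}$ shows that
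\[
W_2^2\big(F,\ tP_A+(1-t)G_R\big)\le2t\Big(c_0^2R^{2/3}+d+\int|x|^2dP_A\Big)<\varepsilon^2/4 .
\]
The claim follows from the triangle inequality. Next, H\"older's inequality and Lemma \ref{lem:anti} give
\[
\frac1N\sum_{j\in A}p_j^q\le\Big\{\sum_jw_j(1+|x_j|)^{-2}\Big\}^q\Big\{\frac1N\sum_{j\in A}(1+|x_j|)^{2qa}\Big\}^{1-q}\le Ct^q .
\]
By Lemma \ref{lem:two}, $\liminf_n\inf_{\Theta_R}N^{-1}\log L\ge-C-\beta(1-\varphi')\log R$. Recall that $2a\varphi'>\beta(1-\varphi')$.

For every $q$, the lower bound on $\Theta_R$ thus exceeds \eqref{eq:near} by at least $2$ when $R$ is large. Fixing such an $R$ proves (b).

\subsubsection*{Part 3 (proof of (c))}
By \eqref{eq:ratio}, one constant $K$ serves in (a) for all $\varphi\le1/8$. Consider $\theta$ with $L(\theta)>0$, $|\mu|+s\le K$ and $\D[F_\theta,P_0]>\varepsilon+\xi$. By \eqref{eq:lip}, $Q_\theta(v)\ge(\varepsilon+\xi/2)^2$.

Let $(Y,I)$ be optimal for $w=w(\theta)$, and couple $I'\sim v$ with it so that $\Pr(I\ne I')=\|v-w\|_{\rm TV}$. By \eqref{eq:Q}, $Q_\theta$ is the least expectation of the nonnegative cost $\kappa(r_I^2+|Y|^2)-2\langle Y,x_I-\mu\rangle$. At $(Y,I')$ this cost has a bounded second moment. Hence $Q_\theta(v)\le\varepsilon^2+C\|v-w\|_{\rm TV}^{1/2}$. So $\|v-w\|_{\rm TV}\ge c_\xi>0$, with $c_\xi$ independent of $\varphi$.

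For $\theta'\in\Theta_0$, we have $Q_{\theta'}(w)\le C$ by \eqref{eq:Q} and \eqref{eq:mom}. Thus $(1-\varphi)v+\varphi w$ is feasible at $\theta'$ when $\varphi$ is small. Since $q=0$, $L(\theta')$ is the largest product over feasible weights. By Pinsker's inequality,
\[
\frac{L(\theta')}{L(\theta)}\ge\varphi^m(1-\varphi)^ne^{n\,\mathrm{KL}(v\|w)}\ge\varphi^m(1-\varphi)^ne^{2nc_\xi^2}.
\]
For small $\varphi$, the right side grows exponentially in $n$.\qed

\subsection{Proof of Theorem \ref{th:heavy}}
Here $N=n$, $B$ is bounded, and $P$ denotes the law of the data. For $t\ge0$, define
\[
U(t)=\frac{\{(d+\alpha)t-1\}_+}{d},\qquad V(t)=\max\{1+2t,\ 2/\alpha\}-2U(t).
\]
Informally, $n^{U(t)}$ is the larger of $1$ and the spacing of the data at distance $n^t$, and $n^{V(t)}$ is the size of $-\log L$ there.

Let $\alpha<2$. On $[0,1/(d+\alpha)]$ we have $V\ge2/\alpha$, and beyond this interval $V$ is strictly decreasing. The two entries in the definition of $\gamma$ solve $1+2t-2U(t)=2t$ and $2/\alpha-2U(t)=2t$. Hence $V(\gamma)=2\gamma$. Moreover, $1/2<\gamma<1/\alpha$ and $0<U(\gamma)<\gamma$. Fix $\xi\in(0,\gamma)$. It follows that there is $\xi'\in(0,\xi/2)$ with
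\begin{equation}\label{eq:V}
V(t)\ge2\gamma+3\xi'\qquad\text{for }0\le t\le\gamma-\xi/2 .
\end{equation}
In Steps 1 and 2, $q=1$ and all events have probability tending to one.

\subsubsection*{Step 1 (an isolated observation)}
Put $R=n^\gamma$ and $\ell=n^{U(\gamma)}/\log n$. Since $nR^{-\alpha}\to\infty$, some observation lies in $\{R\le|x|\le2R\}$. Let $x_i$ be the first. Given $i$ and $x_i$, the other observations have densities at most $2f$. So the probability that one of them is within $2\ell$ of $x_i$ is at most $Cn\ell^dR^{-d-\alpha}=C(\log n)^{-d}$. On $\Theta_1+x_i$, Lemma \ref{lem:mult}(b) with $N'=|J|=1$ then gives $\lambda\le C\ell^{-2}\log n$.

For every $\alpha'\in(0,\alpha)$, we have $(\sum_j|x_j|^2)^{\alpha'/2}\le\sum_j|x_j|^{\alpha'}=O_P(n)$. Thus $\sum_jr_j^2\le n^{\max\{1+2\gamma,\,2/\alpha\}+\xi'/2}$ on $\Theta_1+x_i$. The prior mass of this set is at least $e^{-CR^2}$. By \eqref{eq:low} and $V(\gamma)=2\gamma$,
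\begin{equation}\label{eq:evid}
\int L\,d\pi\ge\exp(-n^{2\gamma+\xi'}).
\end{equation}
As $L\le1$ and $\pi(|\mu|>n^{\gamma+\xi})\le\exp(-cn^{2\gamma+2\xi})$, we conclude that $\Pi(|\mu|>n^{\gamma+\xi})\to0$.

\subsubsection*{Step 2 (no mass closer to the origin)}
For $k\in\mathbb Z^d$ with $1+|k|=n^t\le n^{\gamma-\xi/2}$, put $\ell=n^{U(t)}\log^2n$, and define
\[
S_k=\{x:|x-k|<2\ell\},\qquad A_k=\{x:2\ell\le|x-k|<3\ell\}.
\]
If $|k|>6\ell$, then $f\asymp n^{-(d+\alpha)t}$ on both sets. Otherwise $f\ge c\ell^{-d-\alpha}$ on both sets, and $n\ell^{-\alpha}\ge n^{1-\alpha\gamma}$. In either case,
\[
nP(S_k)\ge c\log^2n,\qquad nP(A_k)\ge c\log^2n,\qquad P(A_k)\ge c\ell^{-\alpha}P(S_k).
\]
There are polynomially many $k$. By Chernoff's bound, all the counts $N(S_k)$ and $N(A_k)$ are within a factor of two of their means.

Let $|\mu|<n^{\gamma-\xi}$ and $L(\theta)>0$, and take the lattice point $k$ nearest to $\mu$. Observations with $r_j<\ell$ lie in $S_k$. Since $\ell\ge\log^2n$, Lemma \ref{lem:mult}(b) gives $H(w)\le\log N(S_k)+1$. Observations in $A_k$ have $\ell\le r_j\le4\ell$, and by \eqref{eq:mom} one of them has $w_j\le B^2/\{\ell^2N(A_k)\}$. Applying \eqref{eq:U} to it gives
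\[
33\lambda\ell^2\ge\log(1/w_j)-H(w)\ge\log(c\ell^{2-\alpha})\ge1 .
\]
Now \eqref{eq:L} shows that $\log(1/w_j)\ge r_j^2/(576\ell^2)-1$ for every $j$, the case $r_j<2B$ being trivial.

At least half the observations lie in a fixed ball, and $\max_j|x_j|^2\ge n^{2/\alpha}/\log n$, which is much larger than $|\mu|^2$. Hence $\sum_jr_j^2\ge cn^{\max\{1+2t,\,2/\alpha\}}/\log n$. By \eqref{eq:V} and $2\gamma>1$,
\[
-\log L(\theta)\ge\frac{c\,n^{V(t)}}{\log^5n}-n\log(en)\ge n^{2\gamma+2\xi'}.
\]
Comparison with \eqref{eq:evid} completes the proof of (a).

\subsubsection*{Step 3 (proof of (b))}
Let $J$ index the observations in a sufficiently small ball around the origin. Almost surely, $|J|\ge cn$ for large $n$. On $\Theta_1$, uniform weights on $J$ have cost at most $\varepsilon^2-\eta$, by \eqref{eq:lip}. Lemma \ref{lem:mult} and $H(w)\le\log n$ give $\lambda\le C$ there. Now $\E\log(1+|x_1|)$ is always finite, and $\E|x_1|^2$ is finite when $\alpha>2$. So \eqref{eq:low} and the strong law give $\inf_{\Theta_1}L\ge C^{-n}$ in both cases. On the other hand, Lemma \ref{lem:anti} and the AM--GM inequality give
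\[
L(\theta)\le C^n\rho^{-2n}\prod_j(1+|x_j|)^2\le (C/\rho^2)^n .
\]
Taking $K$ large proves (b).\qed

\section{Auxiliary results}\label{sec:aux}
The first lemma records the optimality conditions. For $q=1$ and $\D=W_2$, the exponential form of the weights in \eqref{eq:kkt} appears in Theorem 3.1 of \citet{jacobs}. We need in addition the two-sided bound on $u_j$.

\begin{lemma}\label{lem:kkt}
Suppose that the constraint can be met strictly. Then $w=w(\theta)$ is unique and positive. Put $M^2=\sum_jw_jr_j^2$. There are $\lambda\ge0$, numbers $u_j$ and vectors $y_j$ such that $\lambda\{Q_\theta(w)-\varepsilon^2\}=0$ and
\begin{gather}
g(p_j)=\bar g+\lambda\{\kappa(r_j^2-M^2)-2u_j\},\label{eq:kkt}\\
-sM\le u_j\le|y_j|(r_j+M),\qquad\sum_jw_je^{|y_j|^2/(4s^2)}\le\sqrt2,\label{eq:u}\\
\lambda\{\varepsilon^2-Q_\theta(v)\}\le\sum_jg(p_j)(w_j-v_j)\quad\text{for every probability vector }v.\label{eq:sub}
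\end{gather}
Moreover, \eqref{eq:mom}--\eqref{eq:L} hold with $E=\{j:|y_j|>r_j/12\}$.
\end{lemma}
\begin{proof}
We may maximize $N^{-1}\sum_jh_q(Nv_j)$. This function is strictly concave, and its partial derivatives are $g(Nv_j)$ up to a common additive constant. The feasible set is compact and convex, and contains a positive vector. Since $g(0+)=\infty$, the maximizer is unique and positive.

By Slater's condition, there is $\lambda\ge0$ with $\lambda\{Q_\theta(w)-\varepsilon^2\}=0$ such that $w$ maximizes the objective minus $\lambda Q_\theta$ on the simplex. Hence $(g(p_j))_j$ is a subgradient of $\lambda Q_\theta$ at $w$, relative to the simplex. This is \eqref{eq:sub}. By \eqref{eq:Q}, $g(p_j)$ equals $\lambda(\kappa r_j^2-2u_j)$ plus a constant, where $u$ is a supergradient of $T$ at $w$; if $\lambda=0$, any supergradient will do. Normalizing $\sum_jw_ju_j=0$ and averaging gives \eqref{eq:kkt}.

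Let $(Y,I)$ attain $T(w)$, and put $y_i=\E(Y\mid I=i)$. For $0<t<w_i$, change the label $i$ to $j$ with probability $t/w_i$, independently of $Y$. The new pair is admissible for the weights obtained by moving mass $t$ from $i$ to $j$, and it has value $T(w)+t\langle y_i,x_j-x_i\rangle$. The supergradient inequality therefore gives
\[
u_j-u_i\ge\langle y_i,x_j-x_i\rangle\qquad\text{for all }i,j.
\]
Average over $i\sim w$ and use $\sum_iw_iy_i=0$. This gives $u_j\ge-T(w)\ge-sM$. Exchanging $i$ and $j$ before averaging gives $u_j\le|y_j|(r_j+M)$. Next, $|Y|^2/s^2$ is a convex combination of the $\chi_1^2$ variables $Y_k^2/\Sigma_{kk}$, so $\E e^{|Y|^2/(4s^2)}\le\sqrt2$. The conditional Jensen inequality completes \eqref{eq:u}.

Finally, \eqref{eq:Q} gives $\varepsilon^2\ge(M-s)^2$, which implies \eqref{eq:mom}. Inequality \eqref{eq:U} follows from $2sM-\kappa M^2\le s^2$. The first part of \eqref{eq:L} follows from \eqref{eq:u}. If $j\notin E$ and $r_j\ge2B\ge2M$, then $\kappa(r_j^2-M^2)\ge3r_j^2/4$ and $2u_j\le r_j^2/4$. This gives the second part.
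\end{proof}

\begin{lemma}\label{lem:mult}
Let $v$ be uniform on a set $J$ of indices, and suppose that $Q_\theta(v)\le\varepsilon^2-\eta$ with $\eta>0$.

(a) If $q<1$, then $\lambda\eta\le(\sum_{j\notin J}w_j)^q\le1$.

(b) If $q=1$, then $\lambda\eta\le H(w)-\log|J|$. Further, with or without the assumption on $J$, suppose that $\ell\ge B$ and that at most $N'\in[1,N]$ observations have $r_j<\ell$. Then
\[
H(w)\le\log N'+\frac{B^2}{\ell^2}\log\frac{eN\ell^2}{N'B^2}.
\]
\end{lemma}
\begin{proof}
Let $q<1$. The mean of $p_j$ over $J$ is at most $N/|J|$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1N\sum_{j\in J}p_j^q\le\Big(\frac{|J|}N\Big)^{1-q}\le\frac1{|J|}\sum_{j\in J}p_j^{q-1}.
\end{equation}
Thus \eqref{eq:sub} yields $\lambda\eta\le N^{-1}\sum_{j\notin J}p_j^q\le(\sum_{j\notin J}w_j)^q$.

For $q=1$, the right side of \eqref{eq:sub} is $H(w)+\sum_jv_j\log w_j\le H(w)-\log|J|$. Let $t$ be the total weight of $\{j:r_j\ge\ell\}$, so that $t\le B^2/\ell^2$. Splitting the entropy over this set and its complement gives
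\[
H(w)\le t\log(e/t)+(1-t)\log N'+t\log N .
\]
The right side increases with $t\in[0,1]$.
\end{proof}

The next lemma is the mechanism behind the negative results. It says that one halved weight imposes a tail bound on all the other weights.

\begin{lemma}\label{lem:tail}
Let $\Phi(t)=(1+t)^{2a}$ for $q<1$, and $\Phi(t)=e^{t^2/576}$ for $q=1$. Suppose that $p_i\le1/2$ for some $i$, and let $\ell\ge\max(r_i,B)$. Then, with $C$ depending only on $q$,
\[
\sum_jw_j\Phi(r_j/\ell)\le C,\qquad L(\theta)\le C^N\prod_j\Phi(r_j/\ell)^{-1}.
\]
\end{lemma}
\begin{proof}
Indices with $r_j<4\ell$ contribute at most $\Phi(4)$ to the sum. Indices in $E$ contribute at most $C$, by \eqref{eq:L} and $s\le\ell$. For the remaining indices, it suffices to show that $p_j\Phi(r_j/\ell)\le C$. By \eqref{eq:U}, $g(1/2)\le\bar g+3\lambda\ell^2$.

If $q<1$, then $\lambda\ge(2^{1-q}-1)/(3\ell^2)$, and \eqref{eq:L} gives $p_j\le(\lambda r_j^2/2)^{-a}\le C(r_j/\ell)^{-2a}$.

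If $q=1$, then $\lambda\ge(\log2)/(3\ell^2)$ and $\bar g\ge-3\lambda\ell^2$. Now \eqref{eq:L} gives
\[
\log(1/p_j)\ge\lambda(r_j^2/2-3\ell^2)\ge\lambda r_j^2/4\ge r_j^2/(576\ell^2).
\]
The bound on $L$ follows from the AM--GM inequality.
\end{proof}

\begin{lemma}\label{lem:anti}
If $s\le s_0$, then $\sum_jw_j(1+|x_j|)^{-2}\le C\rho^{-2}$, with $C=C(s_0,\varepsilon)$. If $\D=W_2$, the same sum is at most $C\rho^{-2/3}$ for all $s$, with $C=C(d,\varepsilon)$.
\end{lemma}
\begin{proof}
The first claim follows from $1+|\mu|\le(1+|x_j|)(1+r_j)$ and \eqref{eq:mom}.

For the second, couple $X\sim\nu_{w,x}$ and $Z\sim F_\theta$ with $\E|X-Z|^2\le\varepsilon^2$, and let $h\ge1$. Projection on the leading eigenvector of $\Sigma$ gives $\Pr(|Z|\le h)\le\sqrt d\,h/s$. A univariate normal density with mean $|\mu|$ is at most $1/|\mu|$ on $[-|\mu|/2,|\mu|/2]$, whatever its variance. Hence projection on the direction of $\mu$ gives $\Pr(|Z|\le h)\le2h/|\mu|$. Together, these show that $\Pr(|Z|\le h)\le Ch/\rho$. On $\{|Z|>h\}$, we have $h\le(1+|X|)(1+|X-Z|)$. Therefore
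\[
\E(1+|X|)^{-2}\le Ch/\rho+(1+\varepsilon)^2/h^2 .
\]
Take $h=\rho^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $q<1$ and $0<t\le1/2$, and partition the indices into nonempty sets $A$ and $J$. Let $v^t$ spread mass $t$ uniformly on $A$ and mass $1-t$ uniformly on $J$. If $Q_\theta(v^t)<\varepsilon^2$ and $N^{-1}\sum_{j\in A}p_j^q\le C_1t^q$, then $L(\theta)\ge(C_1+2)^{-aN}t^{|A|}$.
\end{lemma}
\begin{proof}
Let $g_A$ and $g_J$ be the means of $p_j^{q-1}$ over $A$ and $J$, and put $f_J=(|J|/N)^{1-q}\le1$. By \eqref{eq:sub} and \eqref{eq:jensen},
\[
tg_A+(1-t)g_J\le\bar g\le\min\{1,\ C_1t^q+f_J\},\qquad g_J\ge f_J .
\]
Hence $g_J\le2$ and $g_A\le(C_1+1)t^{q-1}$. The AM--GM inequality gives $L(\theta)\ge g_A^{-a|A|}g_J^{-a|J|}$, and the claim follows.
\end{proof}

\end{document}
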